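# The range of the minimal time of $L^q$ approximate controllability for linear difference delay equations with distributed delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix the pointwise part of a controlled difference delay equation in $\mathbb R^d$, with $1\le\operatorname{rank}B<d$ and $\operatorname{rank}[A_N,B]=d$, and let the kernel of the distributed delay vary. The finite values of the minimal time of $L^q$ approximate controllability form an interval, whose endpoints we determine algebraically. The lower endpoint is the minimal time for a Baire generic kernel in $L^s$, $1\le s<\infty$. Every interior point is the minimal time for kernels of arbitrarily small supremum norm. For one unit delay and a controllable pair $(A_1,B)$, a generic kernel lowers the minimal time from the largest controllability index to the smallest one.

## 1 Introduction

This paper concerns the time needed to control the system
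$$
x(t)=\sum_{j=1}^NA_jx(t-\Lambda_j)+\int_0^{\Lambda_N}g(s)x(t-s)\,ds+Bu(t),\qquad t\ge0. \tag{1}
$$
Here $x(t)\in\mathbb R^d$, $u(t)\in\mathbb R^m$ and $0<\Lambda_1<\dots<\Lambda_N$. The matrices $A_j$ and $B$ are real, and the kernel $g$ is an integrable real $d\times d$ matrix function. After removing redundant inputs, $B$ has rank $m$. We leave aside the trivial cases and assume $1\le m<d$.

Such equations arise from one-dimensional hyperbolic systems, whose internal coupling produces the kernel [1]. Building on Yamamoto's realization theory [15], Fueyo [8] proved for bounded $g$ that System (1) is $L^q$ approximately controllable in time $T>2d\Lambda_N$ if and only if

- (a) $\operatorname{rank}\big[I_d-\sum_jA_je^{-p\Lambda_j}-\int_0^{\Lambda_N}g(s)e^{-ps}ds,\ B\big]=d$ for all $p\in\mathbb C$;
- (b) $\operatorname{rank}[A_N,B]=d$.

He left open whether $2d\Lambda_N$ is optimal. Upper bounds for more general convolution systems are given in [9]. For $g=0$, the bound $d\Lambda_N$ is proved in [5], and the minimal time is computed in [6] for commensurable delays. For one delay, it is $\Lambda_1$ times the largest controllability index of $(A_1,B)$.

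In the criterion of [8], the kernel enters Condition (a) but not the time. We ask the following question: *once $A_j$, $\Lambda_j$ and $B$ are fixed, which minimal times can be produced by the choice of $g$?*

The integral term is a compact perturbation, so one might expect it to have little effect. For neutral equations with distributed delays, the time of exact controllability is bounded in terms of the pointwise part [14]. For hyperbolic systems, Hu and Olive proved that the minimal time of exact controllability does not depend on the internal coupling [10]. In the work closest in spirit to ours, they found the extreme values of the minimal null control time as the coupling varies [11]. There the uncoupled system is the fastest.

Approximate controllability of System (1) behaves differently. Assuming (b), and with no arithmetic condition on the delays, we define two times $T_-\le T_+$ from the pointwise part and obtain three results.

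1. Every finite minimal time lies in $[T_-,T_+]$ (Theorem 8).
2. The minimal time is $T_-$ for a generic kernel in $L^s$, $1\le s<\infty$ (Theorems 15 and 20).
3. Every time in $(T_-,T_+)$ occurs for kernels of arbitrarily small supremum norm. So does $T_+$ if $m=1$ or if the delays are commensurable (Theorem 20).

For one delay and controllability indices $\kappa_1\le\dots\le\kappa_m$, the set of finite minimal times is exactly
$$
\big[\kappa_1\Lambda_1,\ (d-\kappa_1-\dots-\kappa_{m-1})\Lambda_1\big].
$$
As a by-product, the optimal form of the bound $2d\Lambda_N$ is $(d-m+1)\Lambda_N$.

Section 2 fixes the notation, and Section 3 reduces the problem to a uniqueness property for convolution equations. Section 4 proves the two bounds. Section 5 shows how to move the minimal time continuously. Sections 6 and 7 treat the lower and upper endpoints. Section 8 gathers these results and gives examples.

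## 2 Notation

Functions and distributions are real unless otherwise stated. A function given on an interval is extended by zero in convolutions. We write $\widehat\alpha(p)=\langle\alpha,e^{-p\,\cdot}\rangle$ for the Laplace transform, $e_k$ for the canonical basis vectors, and $K$ for constants. Determinants and exterior products of measures are computed with convolution as the product.

For a nonzero scalar or vector distribution $\alpha$, let $l(\alpha)$ and $r(\alpha)$ be the infimum and supremum of its support, and let $\operatorname{len}\alpha=r(\alpha)-l(\alpha)$. Titchmarsh's theorem states that $l(\alpha*\beta)=l(\alpha)+l(\beta)$ if $\alpha$ is scalar and both supports are bounded on the left. The same holds for $r$ with supports bounded on the right. A *comb* is a finite linear combination of Dirac masses, with scalar, vector or matrix coefficients.

**Lemma 1.** *Let $\zeta$ be an entire function which is a quotient of two entire functions of exponential type. If $\zeta$ grows at most polynomially on the four rays $\arg p=\pm\pi/4,\pm3\pi/4$, then it is a polynomial.*

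*Proof.* By Lindelöf's theorem, $\zeta$ has exponential type [13]. Apply the Phragmén–Lindelöf principle in the four sectors, and then Liouville's theorem. ∎

**Lemma 2.** *Let $z\in L^1_{\rm loc}(\mathbb R)$ be a nonzero vector function vanishing on an interval of length $\tau$. Let $\psi\in C_c^\infty(\mathbb R)$ be nonzero with $\operatorname{len}\psi<\tau$. Then $\psi*z$ is nonzero and vanishes on an interval of length $\tau-\operatorname{len}\psi$.*

*Proof.* Split $z$ into its parts on the two sides of the interval. Their convolutions with $\psi$ are separated by a gap of length at least $\tau-\operatorname{len}\psi$, and one of them is nonzero by Titchmarsh's theorem. ∎

## 3 Controllability definitions and prerequisites

**We assume (b) throughout.** By rescaling time, we take $\Lambda_N=1$ in Sections 3 to 7 and in all proofs. We fix $q\in[1,\infty)$, with conjugate exponent $q'$.

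**Definition 1.** System (1) is *$L^q$ approximately controllable in time $T$* if, for every initial state in $L^q([-1,0],\mathbb R^d)$, the final states $x(T+\cdot)|_{[-1,0]}$ produced by controls in $L^q([0,T],\mathbb R^m)$ are dense in $L^q([-1,0],\mathbb R^d)$. The infimum of these times is denoted by $T_{\min}(g)$.

By linearity, it suffices to consider the zero initial state. Controllability persists when $T$ increases, and it fails for $T<1$.

Put $n=d-m$ and choose an $n\times d$ matrix $C$ with $\ker C=\operatorname{Ran}B$. Define
$$
R_0=C\Big(I_d\delta_0-\sum_{j=1}^NA_j\delta_{\Lambda_j}\Big),\qquad R=R_0-Cg .
$$
A function $x$ solves (1) for some control if and only if $R*x=0$ for $t\ge0$. As $g$ varies, $R$ runs through all matrices $R_0+h$ with $h\in L^1([0,1],\mathbb R^{n\times d})$. Condition (a) becomes
$$
\operatorname{rank}\widehat R(p)=n\quad\text{for all }p\in\mathbb C. \tag{S}
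$$
We denote the rows of $R$ by $R^1,\dots,R^n$.

The atoms of $R$ at $0$ and $1$ are $C$ and $-CA_N$. Both have rank $n$, the second one by (b). After a generic linear change of coordinates in $\mathbb R^d$, all their $n\times n$ submatrices are invertible. We work in such coordinates.

Let $D$ be any $n\times n$ submatrix of $R$. Uniformly in $\operatorname{Im}p$, we have $\widehat D(p)\to D(\{0\})$ as $\operatorname{Re}p\to+\infty$ and $e^p\widehat D(p)\to D(\{1\})$ as $\operatorname{Re}p\to-\infty$. Hence, for $c>0$ large enough,
$$
\|\widehat D(p)^{-1}\|\le K\min(1,e^{\operatorname{Re}p})\qquad\text{if }|\operatorname{Re}p|\ge c. \tag{2}
$$
A Neumann series in an exponentially weighted norm gives a convolution inverse $D^{-1}$, which is a measure supported in $[0,\infty)$. The same argument gives the well-posedness of (1). Starting from the atom at $1$, we get another inverse, supported in $(-\infty,-1]$.

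Consequently, every integrable row function on an interval of length $1$ extends to a solution $\eta\in L^1_{\rm loc}(\mathbb R)$ of $\eta*D=0$. The extension is unique on every larger interval.

**Definition 2.** For $\tau>0$, a *$\tau$-solution* is a row $\eta\in L^1([0,1+\tau],\mathbb R^{1\times n})$ such that $\eta*R=0$ on $(1,1+\tau)$. It is *extendable* if it is the restriction of a solution of $\eta*R=0$ on $\mathbb R$. Let $\rho(R)$ be the supremum of the $\tau$ for which a nonextendable $\tau$-solution exists, with $\sup\emptyset=0$.

By uniqueness of the extension, a $\tau$-solution vanishing on an interval of length $1$ is zero. For the same reason, whichever $D$ is chosen,
$$
\rho(R)=\sup\{\tau:\ \exists\,\eta\in L^1_{\rm loc}(\mathbb R),\ \eta*D\equiv0,\ \eta*R\not\equiv0,\ \eta*R=0\text{ on an interval of length }\tau\}. \tag{3}
$$

**Proposition 3.** *For $\tau>0$, the following are equivalent:*

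1. *System (1) is $L^q$ approximately controllable in time $1+\tau$;*
2. *the only $\tau$-solution in $L^{q'}$ is zero;*
3. *$R*L^q([0,\tau],\mathbb R^d)$ is dense in $L^q([0,1+\tau],\mathbb R^n)$.*

*Proof.* Put $T=1+\tau$ and pair rows with columns by $\int_0^T\eta(T-t)\phi(t)\,dt$. The map $x\mapsto(R*x)|_{[0,T]}$ sends $L^q([0,T],\mathbb R^d)$ onto $L^q([0,T],\mathbb R^n)$, because $D^{-1}$ exists. Its adjoint is the injective map $\eta\mapsto(\eta*R)|_{[0,T]}$. Its kernel is the space of trajectories starting from zero.

By the closed range theorem, the functionals vanishing on these trajectories are the $(\eta*R)|_{[0,T]}$ with $\eta\in L^{q'}$. Such a functional depends only on the final state $x|_{[\tau,T]}$ if and only if $\eta$ is a $\tau$-solution. Thus Items 1 and 2 are equivalent. The $\tau$-solutions in $L^{q'}$ also form the annihilator of the space in Item 3. ∎

Item 2 is a local uniqueness property for a system of convolution equations, of the kind found in the local two-circles theorem [3]. As in [8], we first study it through maximal minors.

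**Lemma 4.** *Assume (S), and suppose that a nonzero $\tau$-solution exists. Then there is a nonzero integrable function $\omega$ with values in $\bigwedge^{n+1}\mathbb R^d$, supported in $[1+\tau,n+1]$, such that $R^i\wedge\omega=0$ for all $i$.*

*Proof.* Let $\eta$ be the solution. Write $\eta*R=f+\tilde f$, with $f$ supported in $[0,1]$ and $\tilde f$ in $[1+\tau,\infty)$. Since $\eta*R$ is a combination of the rows of $R$,
$$
\omega:=f\wedge R^1\wedge\dots\wedge R^n=-\tilde f\wedge R^1\wedge\dots\wedge R^n .
$$
This function has the required support and satisfies the required equations.

Suppose that $\omega=0$. By (S) and Cramer's rule, $\widehat f=\zeta\widehat R$ for an entire row $\zeta$. We have $\zeta=\widehat f_D\widehat D^{-1}$, where $f_D$ consists of the entries of $f$ in the columns of $D$. By (2), $\zeta$ is bounded on the four rays and tends to zero as $p\to+\infty$. Lemma 1 gives $\zeta=0$, so $f=0$. Then $\eta$ vanishes on $[0,1]$, hence everywhere, a contradiction. ∎

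**Corollary 5.** *If (S) holds, then $T_{\min}(g)=1+\rho(R)$, and System (1) is $L^q$ approximately controllable in time $n+1$. Otherwise $T_{\min}(g)=+\infty$. In particular, $T_{\min}(g)$ does not depend on $q$.*

*Proof.* If $\xi\widehat R(\lambda)=0$ for a complex row $\xi\ne0$, the real and imaginary parts of $e^{\lambda t}\xi$ are $\tau$-solutions for all $\tau$.

If (S) holds, Lemma 4 excludes nonzero $\tau$-solutions for $\tau\ge n$. Hence only the zero solution is extendable, and controllability holds in time $1+\tau$ for all $\tau>\rho(R)$. For $0<\tau<\rho(R)$, Equation (3) and Lemma 2 give a smooth nonzero $\tau$-solution. ∎

## 4 Lower and upper bounds on the minimal time

**Definition 3.** For a matrix comb $M_0$, let $\sigma(M_0)$ be the infimum of $\operatorname{len}v$ over the nonzero vector combs $v$ with $M_0*v=0$. Put $\sigma=\sigma(R_0)$. Let $\sigma^*$ be the corresponding infimum for the system
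$$
R_0^i\wedge\omega=0,\qquad i=1,\dots,n, \tag{4}
$$
where $\omega$ is a comb with values in $\bigwedge^{n+1}\mathbb R^d$.

A comb $v$ with $R_0*v=0$ is a trajectory of (1) with $g=0$ which leaves rest and returns to it under finitely many impulses. Thus $\sigma$ is the infimum of the durations of such loops.

Both numbers are independent of the coordinates and lie in $[0,n]$. For $\sigma$, use Cramer's rule. For $\sigma^*$, take $\omega=e_1\wedge R_0^1\wedge\dots\wedge R_0^n$.

A comb solution splits into solutions along the cosets of the group generated by the delays. Both infima can therefore be computed with combs supported in this group. In particular, they are attained for commensurable delays. If $m=1$, System (4) imposes no condition, so $\sigma^*=0$ is attained as well.

The next lemma shows that combs also account for approximate solutions. Its second step is a boundary-versus-volume count, of the type used for amenable groups in [7].

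**Lemma 6.** *If $0<\tau<\sigma(M_0)$, then $\|v\|_2\le K\|M_0*v\|_2$ for all $v\in L^2([0,\tau])$.*

*Proof.* Let $G\simeq\mathbb Z^\nu$ be the group generated by $1$ and the support of $M_0$. Choose $\epsilon>0$ outside the rational span of $G$, with $\tau+2\epsilon<\sigma(M_0)$. Suppose that there are $v_k\in L^2([0,\tau])$ with $\|v_k\|_2=1$ and $\|M_0*v_k\|_2\le1/k$.

*Step 1: a continuous solution of a twisted equation.* Fix a nonzero $\beta\in C_c^\infty(0,\epsilon)$. For $\xi\in\mathbb R$, put $M^\xi=e^{i\xi\cdot}M_0$ and $w_{k,\xi}=(e^{i\xi\cdot}v_k)*\beta$. Then $M^\xi*w_{k,\xi}=(e^{i\xi\cdot}(M_0*v_k))*\beta$. Plancherel's theorem gives
$$
\int_{\mathbb R}\|(e^{i\xi\cdot}f)*\beta\|_2^2\,d\xi=2\pi\|f\|_2^2\|\beta\|_2^2
$$
for every $f\in L^2$, and likewise with $\beta'$. Hence, for some $\xi=\xi_k$, the function $w_{k,\xi}$ is nonzero and
$$
\|w_{k,\xi}'\|_2^2+k^2\|M^{\xi}*w_{k,\xi}\|_2^2\le\big(1+\|\beta'\|_2^2/\|\beta\|_2^2\big)\|w_{k,\xi}\|_2^2 .
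$$
Normalize these functions in $L^2$. Along a subsequence, they converge uniformly to a nonzero continuous complex function $w$, and $e^{i\xi_k\cdot}$ converges on $G$ to a character $\chi$. With $M=\chi M_0$, we have $M*w=0$. After a translation, $l(w)=0$ and $r(w)\le\tau+\epsilon$.

*Step 2: a comb solution.* Let $G_L\subset G$ correspond to $\{-L,\dots,L\}^\nu$, and put $S_L=G_L+\epsilon\mathbb Z$. Fix $b$ such that $M$ is supported in $G_b$.

The set $S_L\cap(0,\epsilon]$ has $(2L+1)^\nu$ points $x_1<x_2<\cdots$. With $x_0=0$, choose $s_j\in(x_{j-1},x_j)$ such that $w(x_j-s_j)\ne0$. The function $w(\cdot-s_j)$ vanishes at $x_i$ for $i<j$. These translates are therefore linearly independent on $S_L$.

They are supported in $[0,\tau+2\epsilon]$, which contains only $O(L^{\nu-1})$ points of $S_L\setminus S_{L-2b}$. For large $L$, some linear combination $W$ thus vanishes on $S_L\setminus S_{L-2b}$ but not on all of $S_L$. Put $v=\sum_{x\in S_L}W(x)\delta_x$. The mass of $M*v$ at a point $y$ is
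$$
\sum_{\gamma\in\operatorname{supp}M}M(\{\gamma\})\,(W1_{S_L})(y-\gamma).
$$
If one of the points $y-\gamma$ lies in $S_{L-2b}$, then all of them lie in $S_L$, and the sum equals $(M*W)(y)=0$. Otherwise every term vanishes. So $M*v=0$.

Extend $\chi$ to $G\oplus\epsilon\mathbb Z$. Then $M_0*(\overline\chi v)=0$. The real or imaginary part of $\overline\chi v$ is a nonzero comb solution of length at most $\tau+2\epsilon$, a contradiction. ∎

**Corollary 7.** *Let $M=M_0+h$, with $h$ integrable and compactly supported. Every nonzero compactly supported integrable solution of $M*v=0$ satisfies $\operatorname{len}v\ge\sigma(M_0)$. For $0<\tau<\sigma(M_0)$, convolution by $M$ is injective on $L^2([0,\tau])$ and has closed range.*

*Proof.* Let $0<\tau<\sigma(M_0)$. Convolution by $h$ is compact on $L^2([0,\tau])$. By Lemma 6, convolution by $M$ has closed range and finite-dimensional kernel on this space. If a solution $v\ne0$ had length less than $\tau$, its convolutions with test functions supported in a suitable small interval would form an infinite-dimensional subspace of the kernel. Letting $\tau$ increase to $\sigma(M_0)$ proves the first assertion, and injectivity follows. ∎

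**Theorem 8.** *If $R$ satisfies (S), then $\sigma\le\rho(R)\le n-\sigma^*$.*

*Proof.* If $0<\tau<\rho(R)$, Lemma 4 gives a nonzero solution of $R^i\wedge\omega=0$, $i=1,\dots,n$, of length at most $n-\tau$. This system is an integrable perturbation of (4), so $n-\tau\ge\sigma^*$ by Corollary 7. Together with $\sigma^*\le n$, this proves the upper bound.

Suppose now that $\rho(R)<\tau<\tau+\epsilon<\sigma$, with $\epsilon<1$. The space $R*L^2([0,\tau])$ is dense in $L^2([0,1+\tau])$ by Proposition 3, and closed by Corollary 7.

Take $\phi\ne0$ in $L^2([\tau+\epsilon,\tau+1],\mathbb R^n)$. For each $s\in[0,\tau+\epsilon]$, translation invariance gives $w_s\in L^2([s,s+\tau])$ with $R*w_s=\phi$. By injectivity on intervals of length $\tau+\epsilon$, we have $w_s=w_{s'}$ whenever $|s-s'|\le\epsilon$. Hence $w_0=w_{\tau+\epsilon}$. These two functions have disjoint supports, so $\phi=0$, a contradiction. ∎

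## 5 Perturbations of the kernel along modes

We shall modify $R$ one column at a time. For each $k\in\{1,\dots,d\}$, fix $n$ column indices different from $k$, and let $D_k(R)$ be the corresponding submatrix. Define
$$
\mathcal K_k=\{h\in L^2([0,1],\mathbb R^n):\ h'-D_k(R_0)a\in L^2(\mathbb R)\text{ for some }a\in\mathbb R^n\},
$$
where $h'$ is the distributional derivative on $\mathbb R$. Its norm is the sum of the norms of the jumps of $h$ and the $L^2$ norm of its pointwise derivative. This Banach space contains $H_0^1$ with finite codimension and embeds continuously in $L^\infty$.

Let $\mathcal K$ be the space of $n\times d$ matrices whose $k$-th column lies in $\mathcal K_k$ for each $k$. Its closure $\overline{\mathcal K}$ in $L^\infty$ contains all continuous matrices vanishing at $0$ and $1$.

In this section, $R-R_0$ is bounded, $D=D_k(R)$ and $\Delta=\det D$. For a continuous column $y$ with $D*y=0$ on $\mathbb R$, set
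$$
b_y=D*(1_{[0,\infty)}y).
$$
This function is supported in $[0,1]$, and $\|b_y\|_\infty\le K\sup_{[0,1]}\|y\|$. If $y$ is $C^1$, then
$$
b_y'=Dy(0)+b_{y'}. \tag{5}
$$
In that case $b_y\in\mathcal K_k$, with norm at most $K\|y\|_{C^1([0,1])}$.

A *mode* of $D$ is a real solution of $D*y=0$ which is a finite sum of terms $P_\lambda(t)e^{\lambda t}$, with $P_\lambda$ polynomial. We call the $\lambda$ its *frequencies*. Since $\Delta*y=0$, each frequency is a zero of $\widehat\Delta$ of multiplicity greater than $\deg P_\lambda$.

For a mode, $\widehat b_y=\widehat Da$, where $a$ is a real rational vector which vanishes at infinity and has its poles at the frequencies. In particular,
$$
\widehat b_y(p)\in\operatorname{Ran}\widehat D(p)\quad\text{if $p$ is not a frequency of $y$}. \tag{6}
$$

**Lemma 9.** *Let $y$ be continuous with $D*y=0$. Suppose that $\psi*y=0$ for a nonzero scalar distribution $\psi$ with compact support. Then*
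$$
|\rho(R+b_ye_k^T)-\rho(R)|\le\operatorname{len}\psi .
$$
*If $y$ is a mode, the two values are equal.*

*Proof.* At an arbitrarily small cost in length, we may take $\psi$ smooth. The function $w=\psi*(1_{[0,\infty)}y)$ has compact support, and $\psi*b_y=D*w$. The matrices $R$ and $R'=R+b_ye_k^T$ share the submatrix $D$, and $\eta*D=0$ implies
$$
(\psi*\eta)*R'=(\psi*\eta)*R .
$$
Equation (3) and Lemma 2 give both inequalities. For a mode, $\psi$ can be supported at one point. ∎

**Lemma 10.** *If $R$ satisfies (S) and $h$ is an integrable column on $[0,1]$, then $R+s\,he_k^T$ satisfies (S) for all but countably many real $s$.*

*Proof.* The rank can drop only at the countably many zeros of $\widehat\Delta$. At each of them, some maximal minor is an affine function of $s$ which is nonzero at $s=0$. ∎

By (2), the zeros of $\widehat\Delta$ lie in the strip $|\operatorname{Re}p|<c$. The vertical translates of $\widehat\Delta$ form a normal family, and (2) shows that no limit is identically zero.

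By compactness and Hurwitz's theorem, the number of zeros in a horizontal strip of height one is bounded. Moreover, there are heights $\beta_j\in[j,j+\frac12]$, $j\ge1$, such that $|\widehat\Delta|$ is bounded below on the segments $[-c,c]\pm i\beta_j$, uniformly in $j$. Put
$$
Z_0=\{|\operatorname{Re}p|<c,\ |\operatorname{Im}p|<\beta_1\},\qquad Z_j=\{|\operatorname{Re}p|<c,\ \beta_j<|\operatorname{Im}p|<\beta_{j+1}\}.
$$
Then $\widehat D^{-1}$ is uniformly bounded on the boundaries $\partial Z_j$. Let $\mu$ bound the number of zeros of $\widehat\Delta$ in each $Z_j$, counted with multiplicity. The following expansion uses the classical contour method [2].

**Lemma 11.** *Every $h\in\mathcal K_k$ can be written as $h=\sum_{j\ge0}b_{y_j}$, where $y_j$ is a mode with frequencies in $Z_j$ and $\sum_j\sup_I\|y_j\|<\infty$ for every compact interval $I$. Moreover, the functions $b_y$, with $y$ a mode, are dense in $\mathcal K_k$.*

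*Proof.* First let $h\in H_0^1$, and define the modes
$$
y_j(t)=\frac1{2\pi i}\int_{\partial Z_j}e^{pt}\widehat D(p)^{-1}\widehat h(p)\,dp .
$$
By the mean value inequality and Plancherel's theorem, the numbers $\sup_{\partial Z_j}\|p\widehat h(p)\|$ are square summable. Hence the numbers $\sup_{\partial Z_j}\|\widehat h\|$ are summable, which gives the stated convergence.

A partial sum of $\sum y_j(t)$ is an integral around one rectangle. Fix $t>0$ and let the height of the rectangle grow. The horizontal sides contribute zero in the limit. So does the left side, by Jordan's lemma, because $\widehat D^{-1}\widehat h$ is holomorphic and $O(1/|p|)$ for $\operatorname{Re}p\le-c$. The right side gives $(D^{-1}*h)(t)$ by Laplace inversion. Thus $\sum b_{y_j}=h$.

If $h\in C_c^\infty(0,1)$, the series $\sum y_j$ converges in $C^1([0,1])$, so $\sum b_{y_j}$ converges in $\mathcal K_k$. The closure of the functions $b_y$ therefore contains $H_0^1$.

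It remains to show that each $h\in\mathcal K_k$ differs from an element of $H_0^1$ by some $b_y$, with $y$ a mode. By (5), it suffices to show that the values $y(0)$ fill $\mathbb R^n$.

Let a row $\xi$ annihilate all these values. Translates of modes are modes, so $\xi y\equiv0$ for every mode. Apply this to the real and imaginary parts of the residues of the columns of $e^{pt}\widehat D(p)^{-1}$. It follows that $\xi\widehat D^{-1}$ has no pole. By (2) and Lemma 1, it is a polynomial tending to zero as $p\to-\infty$. Hence $\xi=0$. ∎

**Lemma 12.** *For all integers $0\le j_0<L$, there is a nonzero scalar distribution $\psi$ of length at most $4\pi\mu/L$ such that $\psi*y=0$ for every mode $y$ with frequencies in $\bigcup_{\kappa\ge0}Z_{j_0+\kappa L}$.*

*Proof.* Consider the zeros of $\widehat\Delta$ in the upper halves of the sets $Z_{j_0+\kappa L}$, $\kappa\ge1$, with multiplicity. Adding points if necessary, arrange them in $\mu$ sequences of the form $\lambda_\kappa=i\kappa L+O(1)$. For each sequence, put $F(p)=\prod_{\kappa\ge1}(1-p^2/\lambda_\kappa^2)$. We have
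$$
\frac{1-p^2/\lambda_\kappa^2}{1+p^2/(\kappa L)^2}=1+O\Big(\frac{|p|^2}{\kappa\,|p^2+\kappa^2L^2|}\Big).
$$
If $p$ is at distance at least $L/4$ from $iL\mathbb Z$, the error terms sum to $O(\log(2+|p|))$. To see this, split the sum at $\kappa L=|p|/2$ and $\kappa L=2|p|$.

The product formula for $\sinh$ and the maximum principle give $|F(p)|\le K(1+|p|)^Ke^{\pi|\operatorname{Re}p|/L}$ on $\mathbb C$. By the Paley–Wiener–Schwartz theorem, $F$ is the transform of a complex distribution supported in $[-\pi/L,\pi/L]$.

Let $\widehat\psi$ be the product of the $\mu$ functions $F(p)\overline{F(\bar p)}$ and of a real polynomial accounting for the zeros in $Z_{j_0}$. At each relevant frequency, it vanishes to at least the order of $\widehat\Delta$. ∎

**Theorem 13.** *Let $R\in R_0+\mathcal K$ and $h\in\mathcal K_k$. Suppose that both $R$ and $R+he_k^T$ satisfy (S). Then every number between $\rho(R)$ and $\rho(R+he_k^T)$ equals $\rho(R')$ for some $R'\in R_0+\overline{\mathcal K}$ satisfying (S).*

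*Proof.* Expand $h$ as in Lemma 11. For an integer $j=\sum_i\varepsilon_i2^i$ written in binary, put $\vartheta(j)=\sum_i\varepsilon_i2^{-i-1}\in[0,1)$. For $\theta\in[0,1]$, define
$$
R(\theta)=R+\sum_{\vartheta(j)<\theta}b_{y_j}e_k^T\ \in R_0+\overline{\mathcal K}.
$$
Then $R(0)=R$ and $R(1)=R+he_k^T$.

Let $p\in Z_j$. By (6), the transform of $R(\theta)$ at $p$ has the same range as that of $R(1)$ if $\vartheta(j)<\theta$, and the same range as that of $R(0)$ otherwise. Outside the sets $Z_j$, the matrix $\widehat D(p)$ is invertible. So every $R(\theta)$ satisfies (S).

If $0\le\theta'-\theta\le2^{-i}$, the integers $j$ with $\theta\le\vartheta(j)<\theta'$ lie in at most two residue classes modulo $2^i$. Convolve the two distributions given by Lemma 12 and apply Lemma 9. This yields
$$
|\rho(R(\theta'))-\rho(R(\theta))|\le8\pi\mu\,2^{-i}.
$$
Thus $\theta\mapsto\rho(R(\theta))$ is continuous, and the intermediate value theorem applies. ∎

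**Proposition 14.** *Let $R\in R_0+\overline{\mathcal K}$ satisfy (S). The matrices $R'\in R_0+\overline{\mathcal K}$ which satisfy (S) and $\rho(R')=\rho(R)$ are dense in $R_0+\overline{\mathcal K}$ for the $L^\infty$ norm.*

*Proof.* Fix a target and treat the columns in turn. By Lemma 11, adding some $b_y$ brings the $k$-th column uniformly close to that of the target, where $y$ is a mode of the current submatrix $D_k$. By Lemma 10, multiplying $y$ by a suitable number close to $1$ preserves (S). By Lemma 9, $\rho$ does not change. ∎

## 6 Minimal time for a generic kernel

We first show that a dense set of kernels admits a short loop. After a small perturbation, the loop no longer closes exactly. Running it with a large amplitude turns this defect into a useful control action.

**Theorem 15.** *The set of $h\in L^1([0,1],\mathbb R^{n\times d})$ such that $R_0+h$ satisfies (S) and $\rho(R_0+h)=\sigma$ is a $G_\delta$. Its intersection with $\mathcal K$ is a dense $G_\delta$ of $\mathcal K$.*

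*Proof.* For $\tau>\sigma$, $\phi\in L^2([0,1+\tau],\mathbb R^n)$ and $\epsilon>0$, the set
$$
O=\{h:\ \|(R_0+h)*w-\phi\|_2<\epsilon\text{ for some }w\in L^2([0,\tau],\mathbb R^d)\}
$$
is open in $L^1$. By Proposition 3, Corollary 5 and Theorem 8, the set in the statement is a countable intersection of such sets. By Baire's theorem, it suffices to show that $O\cap\mathcal K$ is dense in $\mathcal K$.

By Lemma 11, we only need to approximate those $h$ whose $k$-th column is $b_{y_k}$, with $y_k$ a mode of $D_k(R_0)$, for each $k$. Fix such an $h$ and put $R=R_0+h$.

*Step 1: a short loop.* We have $\widehat R=\widehat R_0V$, where $V$ is a real rational matrix with $V(\infty)=I_d$. Choose a nonzero comb $v_0$ with $R_0*v_0=0$ and $\operatorname{len}v_0<\min(\tau,\sigma+1)$. Define
$$
\widehat v(p)=P_0(p)\Big(\frac{1-e^{-\delta p}}p\Big)^{k_0}V(p)^{-1}\widehat v_0(p),
$$
where the polynomial $P_0$ clears the denominators of $V^{-1}$. Take $k_0$ large and then $\delta>0$ small. Then $v$ is a nonzero continuous piecewise polynomial function, and $R*v=0$. After a translation,
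$$
l(v)=0,\qquad \ell:=r(v)<\min(\tau,\sigma+1).
$$
The function $p^{k_0}\widehat v(p)$ is a finite sum of exponentials $e^{-\gamma p}$ with polynomial coefficients, and the extreme values of $\gamma$ are $0$ and $\ell$. Hence, for large $|p|$ on the four rays and on the positive real axis,
$$
\|\widehat v(p)\|\ge K^{-1}|p|^{-k_0}\max(1,e^{-\ell\operatorname{Re}p}). \tag{7}
$$

For each real polynomial $P$ such that $\widehat v/P$ is entire, define $v_P$ by $\widehat v_P=\widehat v/P$. It is continuous, supported in $[0,\ell]$, and satisfies $R*v_P=0$. Let $Y$ be the set of functions
$$
R*w+H*v_P,\qquad w\in L^2([0,\tau],\mathbb R^d),\quad H\in C_c^\infty((0,1),\mathbb R^{n\times d}),
$$
with $P$ as above. This is a linear space, since two polynomials $P$ can be replaced by their least common multiple after differentiating the matrices $H$.

*Step 2: $Y$ is dense in $L^2([0,1+\tau],\mathbb R^n)$.* Let $\eta$ annihilate $Y$ for the pairing used in Proposition 3. Then $\eta$ is a $\tau$-solution, and every entry $\eta_i$ satisfies $\eta_i*v_P=0$ on $(\tau,1+\tau)$.

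Fix $i$. Put $\xi(t)=\eta_i(t+\tau-\ell)$ on $[0,1+\ell]$, and $\xi=0$ elsewhere. Then $\xi*v_P$ vanishes on $(\ell,\ell+1)$, so
$$
\xi*v_P=v_P^-+v_P^+,
$$
with continuous terms supported in $[0,\ell]$ and $[\ell+1,\infty)$ respectively. Write $v^\pm$ for the case $P=1$. The supports are disjoint, so $P\widehat v_P^{\,-}=\widehat v^{\,-}$.

The continuous function $R*v^-=-R*v^+$ is supported at the single point $\ell+1$, so it vanishes. Let $f$ be a nonzero entry of $v$, and let $f^\pm$ be the corresponding entries of $v^\pm$. The function
$$
z=f*v^--f^-*v=f^+*v-f*v^+
$$
satisfies $R*z=0$ and is supported in $[0,2\ell]\cap[\ell+1,\infty)$. Since $\ell-1<\sigma$, Corollary 7 gives $z=0$.

Therefore $\widehat v_P^{\,-}=\zeta\widehat v_P$ for all $P$, where $\zeta=\widehat f^{\,-}/\widehat f$. At any given point of $\mathbb C$, some $\widehat v_P$ is nonzero. So $\zeta$ is entire. By (7) and Lemma 1, it is a polynomial.

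As $p\to+\infty$, we have $\widehat\xi(p)\to0$ and $(\widehat\xi-\zeta)\widehat v=\widehat v^{\,+}=O(e^{-p})$. By (7), this forces $\zeta=0$. Hence $v^-=0$, and Titchmarsh's theorem gives $\xi=0$. This holds for every $i$, so $\eta$ vanishes on an interval of length at least $1$. Thus $\eta=0$.

*Step 3: the perturbation.* Choose $w$, $H$ and $P$ with $\|R*w+H*v_P-\phi\|_2<\epsilon$. For $s\ne0$,
$$
(R+sH)*(w+s^{-1}v_P)=R*w+H*v_P+sH*w .
$$
The function $w+s^{-1}v_P$ is supported in $[0,\tau]$. Hence $h+sH\in O$ for all small $s\ne0$. ∎

## 7 Kernels with a large minimal time

We now approach the upper bound in Theorem 8. We begin with a lemma which restores (S) when it fails only on a sparse set.

**Lemma 16.** *Let $R\in R_0+\mathcal K$ and $Z=\{p:\operatorname{rank}\widehat R(p)<n\}$. Suppose that there are nonzero scalar distributions $\psi$ of arbitrarily small length with $\widehat\psi=0$ on $Z$. Then some $R'\in R_0+\mathcal K$ satisfies (S) and $\rho(R')=\rho(R)$.*

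*Proof.* We describe an operation on the $k$-th column, with $D=D_k(R)$. Let $Z'$ be the set of $\lambda\in Z$ at which the $k$-th column of $\widehat R(\lambda)$ lies in the span of the others. It is countable and stable under conjugation.

For $\lambda\in Z'$ with $\operatorname{Im}\lambda\ge0$, choose a real vector $a_\lambda\notin\operatorname{Ran}\widehat R(\lambda)$. Let $y_\lambda(t)$ be the sum of the residues of $e^{pt}\widehat D(p)^{-1}a_\lambda$ over the set $\{\lambda,\bar\lambda\}$. This is a mode. The transform of $1_{[0,\infty)}y_\lambda$ has the same principal part at $\lambda$ as $\widehat D^{-1}a_\lambda$, so
$$
\widehat b_{y_\lambda}(\lambda)\in a_\lambda+\operatorname{Ran}\widehat D(\lambda).
$$
Choose $\epsilon_\lambda>0$ such that $y=\sum\epsilon_\lambda y_\lambda$ converges in $C^1$ on compact intervals. Replace $R$ by $R+b_ye_k^T\in R_0+\mathcal K$. Each convolution power $\psi^{*\mu}$ annihilates $y$, so $\rho$ is unchanged by Lemma 9.

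By (6), the rank increases by one on $Z'$. Elsewhere, a combination of the other columns is added to the $k$-th one, and the rank is unchanged. At a point of $Z\setminus Z'$, all vectors in $\ker\widehat R$ have zero $k$-th coordinate, so this kernel is unchanged too. The new matrix again satisfies the hypothesis.

Perform the operation for $k=1,\dots,d$. If the rank never increased at some $\lambda\in Z$, all coordinates would vanish on $\ker\widehat R(\lambda)$. This is impossible because $d>n$. After $n$ such rounds, (S) holds. ∎

The remaining construction is algebraic. Fix a nonzero comb solution $\omega$ of (4) with $\operatorname{len}\omega<\sigma^*+1$. Let $\Gamma\subset\mathbb R$ be a finitely generated group, of rank $\nu\ge2$, which contains the delays and the support of $\omega$. It is dense in $\mathbb R$.

Let $\mathcal A$ be the ring of finite sums
$$
\sum_{\gamma\in\Gamma}c_\gamma(p)e^{-\gamma p},\qquad c_\gamma\in\mathbb R(p).
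$$
It is a Laurent polynomial ring in $\nu$ variables over the field $\mathbb R(p)$, hence a unique factorization domain.

The $\gamma$ with $c_\gamma\ne0$ are called *lags*. We write $l$, $r$ and $\operatorname{len}$ for the least lag, the greatest lag and their difference. These quantities are additive under multiplication by nonzero elements of $\mathcal A$, and $l$ and $-r$ extend to valuations on the fraction field. The units of $\mathcal A$ are the elements of length zero.

We identify $\omega$ with its transform. Dividing by a greatest common divisor, which does not increase the length, we assume that its coordinates are coprime.

**Lemma 17.** *An ideal $I$ of $\mathcal A$ generated by coprime elements contains nonzero elements of arbitrarily small length.*

*Proof.* We may assume $I\ne\mathcal A$. No prime ideal of height one contains $I$, so $\mathcal A/I$ has Krull dimension at most $\nu-2$. By the Hilbert polynomial, the monomials with exponents in $\{0,\dots,L\}^\nu$ span a subspace of dimension $O(L^{\nu-2})$ in $\mathcal A/I$.

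Their lags are distinct and lie in an interval of length $O(L)$. Given $\epsilon>0$, some interval of length $\epsilon$ therefore contains at least $K^{-1}L^{\nu-1}$ of these lags. For large $L$, the corresponding monomials are linearly dependent modulo $I$. ∎

Let $\mathcal R$ be the class of matrices $R$ with the following two properties:

- $\widehat R-\widehat R_0$ is entire, with entries in $\mathcal A$, lags in $[0,1]$, and coefficients that are $O(p^{-2})$ at infinity;
- $\widehat R^i\wedge\omega=0$ for all $i$.

Then $R_0\in\mathcal R$, and $\mathcal R\subset R_0+H_0^1$ by the Paley–Wiener theorem. For $R\in\mathcal R$, put $\Omega=\widehat R^1\wedge\dots\wedge\widehat R^n$. Its coordinates are the maximal minors of $\widehat R$. Let $I(R)$ be the ideal they generate, and let $\mathfrak d(R)$ be their greatest common divisor.

The division in the next proof is a two-sided version of the support reduction of Kamen [12] used in [8].

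**Lemma 18.** *Let $R\in\mathcal R$ and $0\ne\varphi\in I(R)$, with $\operatorname{len}(\varphi\omega)<n+1$. After multiplying $\varphi$ by a unit, there is a row $f$ over $\mathcal A$, with lags in $[0,1)$, such that $f\wedge\Omega=\varphi\omega$. Moreover, $\rho(R)\ge n-\operatorname{len}(\varphi\omega)$.*

*Proof.* Multiply $\varphi$ by an exponential so that $a:=l(\varphi\omega)\ge0$ and $r(\varphi\omega)<n+1$. Since $\Gamma$ is dense, $a$ can be taken arbitrarily close to $n+1-\operatorname{len}(\varphi\omega)$.

The equations $\widehat R^i\wedge\omega=0$ give $\omega=f_0\wedge\Omega$ for a row $f_0$ over the fraction field. Given an $n\times n$ submatrix $D$ with determinant $\Delta$, subtract a combination of the rows of $\widehat R$ so that $f_0$ vanishes in the columns of $D$. The other entries of $\widehat\Delta f_0$ are then coordinates of $\omega$, up to sign. So $\widehat\Delta\omega$ is the exterior product of a row over $\mathcal A$ with $\Omega$. Taking combinations over all $D$ gives a row $f$ over $\mathcal A$ with $f\wedge\Omega=\varphi\omega$.

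Now fix $D$. Its coefficients at the lags $0$ and $1$ are invertible rational matrices, since they have invertible limits at infinity. If the greatest lag $\gamma$ of $f_D$ is at least $1$, remove it by subtracting from $f$ a suitable row $c(p)e^{-(\gamma-1)p}\widehat R$. The new lags lie in $[\gamma-1,\gamma-\delta]$, for a fixed $\delta>0$, so this process terminates. Negative lags are then removed in the same way, using the coefficient at $0$. Thus $f_D$ has lags in $[0,1)$, and $f\wedge\Omega$ is unchanged.

The Schur complement formula gives
$$
f-f_D\widehat D^{-1}\widehat R=\widehat\Delta^{-1}w, \tag{8}
$$
where each entry of the nonzero row $w$ is zero or, up to sign, a coordinate of $\varphi\omega$. We have $l(\widehat\Delta)=0$ and $r(\widehat\Delta)=n$. By Cramer's rule, the nonzero entries of $\widehat D^{-1}\widehat R$ satisfy $l\ge0$ and $r\le0$. Hence (8) shows that all lags of $f$ lie in $[0,1)$.

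For the last assertion we may assume $a>1$. Multiply $f$ and $w$ by a common denominator of their coefficients, and by the transform of a nonzero test function supported in a small interval $[0,\delta']$. They become the transforms of smooth functions $F$ and $W\ne0$, supported in $[0,1]$ and $[a,\infty)$ respectively. By (8), the row $\eta=F_D*D^{-1}$ satisfies
$$
\eta*D=F_D,\qquad \eta*R=F-\Delta^{-1}*W .
$$
So $\eta*D$ vanishes on $(1,\infty)$, while $\eta*R$ vanishes on $(1,a)$ but not on all of $(1,\infty)$. Therefore $\eta|_{[0,a]}$ is a nonextendable $(a-1)$-solution, and $\rho(R)\ge a-1$. ∎

**Theorem 19.** *For every nonzero comb solution $\omega$ of (4) with $\operatorname{len}\omega<\sigma^*+1$, some $R\in R_0+\mathcal K$ satisfies (S) and $\rho(R)\ge n-\operatorname{len}\omega$.*

*Proof.* Greatest common divisors of polynomials are unchanged by extension of the field. So $\mathfrak d_0=\mathfrak d(R_0)$ can be taken with constant coefficients. Then $e_1\wedge\widehat R_0^1\wedge\dots\wedge\widehat R_0^n/\mathfrak d_0$ is a nonzero comb solution of (4), of length at most $n-\operatorname{len}\mathfrak d_0$. It follows that
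$$
\operatorname{len}\mathfrak d_0+\operatorname{len}\omega<n+1 .
$$

Among the $R\in\mathcal R$ such that $\mathfrak d(R)$ divides $\mathfrak d_0$, choose one for which $\mathfrak d=\mathfrak d(R)$ has the fewest prime factors, counted with multiplicity. We claim that $\mathfrak d$ is a unit.

Suppose that a prime $\pi$ divides $\mathfrak d$. By Lemma 17, $I(R)$ contains an element $\varphi=\psi\mathfrak d\ne0$ with $\operatorname{len}\psi<\operatorname{len}\pi$ and $\operatorname{len}(\varphi\omega)<n+1$. In particular, $\pi$ does not divide $\psi$. Let $f$ be the row given by Lemma 18. Write $\operatorname{ord}_\pi$ for the least $\pi$-adic valuation of the coordinates of a vector.

Consider the matrix with rows $f,\widehat R^1,\dots,\widehat R^n$, and its Smith form over the localization of $\mathcal A$ at $\pi$. The sum of its $n+1$ exponents is
$$
\operatorname{ord}_\pi(\varphi\omega)=\operatorname{ord}_\pi\Omega\ge1.
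$$
Hence some $n\times n$ minor has strictly smaller valuation, and this minor must involve $f$. So $\operatorname{ord}_\pi\Omega_i<\operatorname{ord}_\pi\Omega$ for some $i$, where $\Omega_i$ is obtained from $\Omega$ by replacing $\widehat R^i$ with $f$.

Put $s=P(p)\big((1-e^{-\delta p})/p\big)^{k_0}$, where $P$ clears the denominators of $f$. Take $k_0$ so large that the coefficients of $sf$ are $O(p^{-2})$. Then take $\delta>0$ in $\Gamma$ so small that $sf$ has lags in $[0,1]$ and $\operatorname{len}s<\operatorname{len}\pi$.

For real $\lambda\ne0$, adding $\lambda sf$ to $\widehat R^i$ gives a matrix $R'\in\mathcal R$, because $f\wedge\omega=0$. It satisfies
$$
\Omega'=\Omega+\lambda s\,\Omega_i,\qquad f\wedge\Omega'=\varphi\omega .
$$
The second identity shows that $\mathfrak d(R')$ divides $\varphi$. The first gives $\operatorname{ord}_\pi\Omega'<\operatorname{ord}_\pi\Omega$. For each other prime factor $\pi'$ of $\varphi$, the inequality $\operatorname{ord}_{\pi'}\Omega'>\operatorname{ord}_{\pi'}\Omega$ holds for at most one $\lambda$. For all but finitely many $\lambda$, $\mathfrak d(R')$ is thus a proper divisor of $\mathfrak d$. This contradiction proves the claim.

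By Lemma 17, $I(R)$ now contains nonzero elements $\varphi$ of arbitrarily small length. Lemma 18 gives $\rho(R)\ge n-\operatorname{len}\omega$. After clearing denominators, each $\varphi$ is the transform of a distribution with finite support, and it is a combination of the maximal minors with entire coefficients. It therefore vanishes wherever the rank of $\widehat R$ drops. Lemma 16 completes the proof. ∎

## 8 Range of the minimal time of controllability

We return to an arbitrary $\Lambda_N$ and set
$$
T_-=\Lambda_N+\sigma,\qquad T_+=(d-m+1)\Lambda_N-\sigma^* ,
$$
with $\sigma$ and $\sigma^*$ as in Definition 3. These times depend only on the $A_j$, the $\Lambda_j$ and $B$.

**Theorem 20.** *Assume that $1\le m=\operatorname{rank}B<d$ and $\operatorname{rank}[A_N,B]=d$.*

1. *For every integrable kernel $g$, the time $T_{\min}(g)$ is independent of $q\in[1,\infty)$. It lies in $[T_-,T_+]$ if (a) holds, and it is infinite otherwise.*
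2. *For $1\le s<\infty$, the kernels with $T_{\min}(g)=T_-$ form a dense $G_\delta$ of $L^s([0,\Lambda_N],\mathbb R^{d\times d})$.*
3. *Let $T=T_-$ or $T_-<T<T_+$. Let $g_0$ be a continuous kernel vanishing at $0$ and $\Lambda_N$, for instance $g_0=0$. For every $\epsilon>0$, there is a bounded kernel $g$ with*
$$
\|g-g_0\|_\infty<\epsilon\qquad\text{and}\qquad T_{\min}(g)=T .
$$
*The same holds for $T=T_+$ whenever the infimum $\sigma^*$ is attained. This is the case if $m=1$ or if the delays are commensurable.*

*Proof.* Item 1 follows from Corollary 5 and Theorem 8.

For Item 3, we first find $R\in R_0+\overline{\mathcal K}$ satisfying (S) and $\rho(R)=T-1$. If $T=T_-$, this is Theorem 15. Otherwise, Theorem 19 gives $R_+\in R_0+\mathcal K$ satisfying (S) and $\rho(R_+)\ge T-1$. For $h\in\mathcal K$ with columns $h_1,\dots,h_d$, put
$$
R_{(k)}=R_++[h_1,\dots,h_k,0,\dots,0],\qquad k=0,\dots,d .
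$$
The set of $h$ for which all the $R_{(k)}$ satisfy (S) is a $G_\delta$, because the rank condition on each compact disc is open. It is dense, by successive applications of Lemma 10. By Theorem 15 and Baire's theorem, it contains an $h$ with $\rho(R_{(d)})=\sigma$.

For some $k$, the number $T-1$ then lies between $\rho(R_{(k-1)})$ and $\rho(R_{(k)})$. Theorem 13 provides the required $R$.

By Proposition 14, we may take $R$ uniformly as close as we wish to $R_0-Cg_0$. Let $C^+$ be a right inverse of $C$, and put
$$
g=g_0-C^+(R-R_0+Cg_0).
$$
Then $R=R_0-Cg$, and $g$ is uniformly close to $g_0$. Corollary 5 gives $T_{\min}(g)=T$.

The set in Item 2 is a $G_\delta$ by Theorem 15. It is dense by Item 3, since the kernels $g_0$ are dense in $L^s$. ∎

We compute the interval in two cases.

**Corollary 21.** *Under the assumptions of Theorem 20, let $N=1$. Let $\kappa_1\le\dots\le\kappa_m$ be the controllability indices of the controllable part of $(A_1,B)$. The set of finite values of $T_{\min}$ is*
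$$
\big[\kappa_1\Lambda_1,\ (d-\kappa_1-\dots-\kappa_{m-1})\Lambda_1\big].
$$

*Proof.* State feedback does not change $R_0$, so we may put the controllable part in Brunovský form [4]. With $z=e^{-p}$, the kernel of $\widehat R_0$ over $\mathbb R(z)$ has the basis $v_i=(1,z,\dots,z^{\kappa_i-1})^T$, these vectors occupying disjoint groups of coordinates. Hence $\sigma=\kappa_1-1$.

Hodge duality identifies the solutions of (4) with the $(m-1)$-th exterior power of this kernel. The basis vectors $\bigwedge_{j\ne i}v_j$ again occupy disjoint groups of coordinates and have monomial entries. Their lengths are $\sum_{j\ne i}(\kappa_j-1)$. Hence $\sigma^*=\sum_{j<m}(\kappa_j-1)$. ∎

For example, take $A_1=I_d$ and one scalar input. The system with $g=0$ is not controllable. For a generic kernel, it is approximately controllable in every time $T>\Lambda_1$, however large $d$ is. Every value in $[\Lambda_1,d\Lambda_1]$ occurs for other kernels.

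**Remark.** By Corollary 5, Conditions (a) and (b) give approximate controllability in time $(d-m+1)\Lambda_N$. The indices $(1,\dots,1,d-m+1)$ show that this bound is optimal for every $d$ and $m$. This answers the question on the bound $2d\Lambda_N$ raised in [8].

**Corollary 22.** *Under the assumptions of Theorem 20, let $m=1$, with arbitrary delays. Let $\mathfrak d_0$ be the greatest common divisor of the maximal minors of $\widehat R_0$, as exponential polynomials. The set of finite values of $T_{\min}$ is*
$$
[d\Lambda_N-\operatorname{len}\mathfrak d_0,\ d\Lambda_N].
$$
*If the system with $g=0$ is approximately controllable, this set reduces to $\{d\Lambda_N\}$.*

*Proof.* Here $\sigma^*=0$ and $n=d-1$. The vector of signed maximal minors has length $n$. Its quotient by $\mathfrak d_0$ generates the comb solutions of $R_0*v=0$, so $\sigma=n-\operatorname{len}\mathfrak d_0$. If $R_0$ satisfies (S), then $\mathfrak d_0$ has no zeros. By Hadamard's theorem, it is a single exponential. ∎

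Finally, the shortening of the control time can be seen on an explicit kernel. For $0<a\le1$ and $\epsilon\ne0$, consider
$$
x_1(t)=x_2(t-1)+\epsilon\int_0^a\frac{x_3(t-s)}{1+s}\,ds,\qquad x_2(t)=u_1(t),\qquad x_3(t)=u_2(t). \tag{9}
$$
The controllability indices are $1$ and $2$, and the minimal time without the integral term is $2$.

**Proposition 23.** *The minimal time of System (9) is $2-a$.*

*Proof.* For $\tau<1$, a $\tau$-solution is a function $\eta$ supported in $[\tau,1]$ whose convolution with $1_{[0,a]}(s)/(1+s)$ vanishes on $(1,1+\tau)$. If $\tau<1-a$, any function supported in $[\tau,1-a]$ is one.

If $\tau>1-a$, then $\int_\tau^1\eta(s)(1+t-s)^{-1}ds=0$ for $1<t<\tau+a$. By analytic continuation in $t$ and expansion at infinity, all moments of $\eta$ vanish, so $\eta=0$. Proposition 3 concludes the proof. ∎

## 9 Conclusion

When $1\le\operatorname{rank}B<d$ and $\operatorname{rank}[A_N,B]=d$, the finite minimal times of System (1) form an interval with endpoints $T_-$ and $T_+$. A generic kernel in $L^s$, $1\le s<\infty$, achieves the shortest one. It equals the largest delay plus the infimum of the durations of the impulsive loops of the system without distributed delay.

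Two points are not settled here. With several inputs and incommensurable delays, we do not know whether $T_+$ itself always occurs. We also do not know whether $T_-$ is generic for the norm of $L^\infty$. Beyond these questions, the controls built in Section 6 have amplitude inversely proportional to the perturbation of the kernel, and it would be useful to quantify the cost of the time saved.

## References

[1] J. Auriol, F. Di Meglio, An explicit mapping from linear first order hyperbolic PDEs to difference systems, *Systems Control Lett.* 123 (2019).

[2] R. Bellman, K. L. Cooke, *Differential-Difference Equations*, Academic Press, 1963.

[3] C. A. Berenstein, R. Gay, A local version of the two-circles theorem, *Israel J. Math.* 55 (1986).

[4] P. Brunovský, A classification of linear controllable systems, *Kybernetika* 6 (1970).

[5] Y. Chitour, S. Fueyo, G. Mazanti, M. Sigalotti, Hautus–Yamamoto criteria for approximate and exact controllability of linear difference delay equations, arXiv:2210.13590.

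[6] Y. Chitour, G. Mazanti, M. Sigalotti, Approximate and exact controllability of linear difference equations, arXiv:1708.06175.

[7] G. Elek, On the analytic zero divisor conjecture of Linnell, *Bull. London Math. Soc.* 35 (2003).

[8] S. Fueyo, $L^q$ approximate controllability frequency criterion for linear difference delay equations with distributed delays, arXiv:2409.13777.

[9] S. Fueyo, Left-coprimeness condition for the reachability in finite time of pseudo-rational systems of order zero with an application to difference delay systems, arXiv:2409.12767.

[10] L. Hu, G. Olive, Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls, arXiv:1901.06005.

[11] L. Hu, G. Olive, Equivalent one-dimensional first-order linear hyperbolic systems and range of the minimal null control time with respect to the internal coupling matrix, arXiv:2109.08386.

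[12] E. W. Kamen, Module structure of infinite-dimensional systems with applications to controllability, *SIAM J. Control Optim.* 14 (1976).

[13] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[14] R. Rabah, G. M. Sklyar, The analysis of exact controllability of neutral-type systems by the moment problem approach, *SIAM J. Control Optim.* 46 (2007).

[15] Y. Yamamoto, Reachability of a class of infinite-dimensional linear systems: an external approach with applications to general neutral systems, *SIAM J. Control Optim.* 27 (1989).
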